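# The price of many outputs in optimistic bounds for boosted stumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reeve and Kabán gave an optimistic risk bound for ensembles of decision trees with $q$ outputs and leaves of $\ell_1$ norm at most $\tau$. For the sup-norm loss its complexity term is of order $\tau/\sqrt n$, up to logarithms. We study how far this can be improved for stumps on $d\ge3$ features, and find a trade-off. Let $N=\min\{\lfloor\tau\rfloor,q,n\}\le n^{1-\delta}$. Any algorithm whose risk is at most $A$ times the best in the class, plus a remainder, needs a remainder of at least $N^{\alpha}/n$ in order, where $\alpha\sim\log(d-1)/\log A$ for large $A$. For independent features this exponent is attained. In that setting we also determine, up to constant factors, the worst risk of an ensemble which fits realizable data exactly:
$$\frac{\log n+\sqrt{\log N}\,\exp\sqrt{2\log(d-1)\log N}}{n}.$$
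Hence no bound with a fixed leading constant recovers the realizable rate. For sup-norm losses with a positive self-bounding exponent, the second term disappears.

## 1 Introduction

An optimistic bound is a single inequality which covers noisy problems and also gives a fast rate when the data can be fitted exactly (Srebro et al., 2010). Reeve and Kabán (2020) developed such bounds for vector-valued prediction under a self-bounding Lipschitz condition on the loss. They showed that their general bound is minimax optimal in the realizable case, up to logarithms, by means of a function class built from a Hilbert space. Their main application, to ensembles of trees with $\ell_1$ regularised leaves, came without a lower bound.

For tree ensembles one might hope for much more. An ensemble of stumps is an additive function of bounded variation, and all of its outputs share the same splits. It is therefore plausible that the rate is $1/n$ up to logarithms, however many outputs there are and whether or not the leaves are regularised.

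We show that this is false as soon as there are three features, and we identify what replaces it. Our contributions are as follows.

- We give a lower bound, valid for every learning algorithm, on the trade-off between the leading constant and the remainder of an optimistic guarantee (Theorem 1). A fixed leading constant forces polynomial dependence on $N$. Even in the realizable case the dependence exceeds every power of $\log N$.
- For independent features we show that empirical risk minimisation achieves this trade-off, and that the corresponding uniform bound is sharp (Theorems 2 and 3). The remainders match up to constants, and the leading constants match up to a factor of order $\log^2A$.
- We deduce the exact order of the realizable risk across the family of sup-norm losses considered by Reeve and Kabán (Theorem 4).

### 1.1 Problem setting

Let $\mathcal X=\mathbb R^d$ and $\mathcal Y=[-1,1]^q$. A *stump* is a function
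$$x\mapsto y^-\mathbf 1\{x_k\le z\}+y^+\mathbf 1\{x_k>z\},\qquad y^\pm\in[-1,1]^q,\quad \|y^\pm\|_1\le\tau .$$
Let $\mathcal F$ be the convex hull of the stumps. This is the ensemble class in Theorem 7 of Reeve and Kabán (2020), with two leaves per tree and total weight one.

Their Example 4 is the loss $\|u-y\|_\infty^{\gamma}$, where $\gamma=1/(1-\theta)$ and $\theta\in[0,1/2]$ is the self-bounding exponent. We take $\theta=0$ unless stated otherwise. We write $\mathcal E(f)$ for the risk and $\hat{\mathcal E}(f)$ for the empirical risk on an i.i.d. sample of size $n$. A distribution is *realizable* if $\mathcal E(f^*)=0$ for some $f^*\in\mathcal F$.

Throughout, $d\ge3$ is fixed, and
$$r:=d-1,\qquad N:=\min\{\lfloor\tau\rfloor,q,n\}.$$
We assume that $N\ge r^2$ and that $n$ exceeds a constant. Constants $c,C>0$ may change between occurrences. They depend only on $d$ and, where these appear, on $\delta\in(0,1)$ and $\theta$. Logarithms are natural, and $\mathbf e_j$ is the $j$-th basis vector of $\mathbb R^q$.

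## 2 Main results

The trade-off is indexed by an integer $T$. Let
$$T_*:=\left\lfloor\sqrt{2\log N/\log r}\right\rfloor,\qquad \Phi_T:=T\,N^{1/T}r^{T/2}\quad(2\le T\le T_*).$$
Writing $w:=N^{1/T}r^{-T/2}$, we have
$$w\ge1,\qquad N=w^Tr^{T^2/2},\qquad \Phi_T=Twr^T\le C\sqrt N. \tag{1}$$
The last bound is immediate for $T\le4$, and follows from $\Phi_T\le TN^{2/T}$ for $T\ge5$. When $T=T_*$ we have $N<r^{(T+1)^2/2}$, so that $w\le r^2$ and
$$\Phi_{T_*}\asymp\sqrt{\log N}\,\exp\sqrt{2\log r\log N}. \tag{2}$$

**Theorem 1.** *Suppose that $N\le n^{1-\delta}$ and $2\le T\le T_*$. For every learning algorithm $\hat f$, possibly randomised and with output outside $\mathcal F$, there is a distribution such that*
$$\mathbb E\,\mathcal E(\hat f)\ \ge\ c\,\frac{r^T}{T^2}\,\inf_{f\in\mathcal F}\mathcal E(f)+c\,\frac{\Phi_T}{n}.$$
*When $T=T_*$ the distribution can be taken to be realizable.*

Enlarging $\mathcal F$ preserves this conclusion, so it holds for trees with any number of leaves.

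Suppose that an algorithm guarantees $\mathbb E\mathcal E(\hat f)\le A\inf_{\mathcal F}\mathcal E+\Gamma$ for all distributions. Choose the least $T\ge2$ with $cr^T/T^2\ge A$. Once $N$ is large enough that $T\le T_*$, Theorem 1 gives
$$\Gamma\ge \frac{c\,N^{1/T}}{n},\qquad\text{where}\quad \frac1T\sim\frac{\log(d-1)}{\log A}\quad\text{as }A\to\infty .$$
No value of $A$, however large, brings $n\Gamma$ below the order of (2).

### 2.1 Comparison with state of the art

For the present class and loss, Theorem 7 of Reeve and Kabán (2020) gives
$$\mathcal E(f)\le\hat{\mathcal E}(f)+C\Big(\sqrt{\hat{\mathcal E}(f)\,\Gamma}+\Gamma\Big),\qquad\Gamma=\tilde O(\tau/\sqrt n). \tag{3}$$
This is informative only for $\tau\le\sqrt n$, a range which Theorem 1 covers. The vector contraction inequalities of Maurer (2016), Lei et al. (2019) and Foster and Rakhlin (2019) also lead to rates no faster than $n^{-1/2}$, with polynomial dependence on $\tau$ or $q$.

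Sharper results are known for scalar ensembles in fixed dimension. Alon et al. (2021) and da Cunha et al. (2026) study their capacity to shatter with a margin. Ki and Guntuboyina (2026) find their rate in noisy regression, up to logarithms. These results do not describe the interaction between outputs, and we know of no earlier lower bound of the kind in Theorem 1.

The construction closest to ours is the *tree vector* of Guruswami et al. (2021), which they relate to an example of Alon. It is an approximate kernel vector of a sparse matrix, with alternating signs and geometric decay along a tree. We use the same cancellation to build additive functions. Our branching shrinks from level to level, and we superpose many such trees under a common variation budget. The series which governs their size is of the type studied by Mahler (1940). The passage from the construction to a risk bound follows Ehrenfeucht et al. (1989).

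### 2.2 A cascade construction for additive functions

The key ingredient shows that an ensemble can fit independent signs, of size $\Phi_T/n$, at most points of a random set.

**Proposition 1.** *Suppose that $N\le n^{1-\delta}$ and $2\le T\le T_*$. Let $m=2n$ and let $X_1,\dots,X_m$ be independent and uniform on $[0,1]^d$. Put $\eta=c\,\Phi_T/n$. Put $\rho=CT^2r^{-T}$ if $T<T_*$, and $\rho=0$ if $T=T_*$.*

*With probability at least $2/3$ there are a set $I\subseteq[m]$ with $|I|\ge3m/4$ and a map $\chi:[m]\to[N]$ with the following property. For every $\xi\in[-1,1]^m$ supported on $I$, some $f\in\mathcal F$ satisfies*
$$\frac1m\sum_{i\in[m]}\big\|f(X_i)-\eta\,\xi_i\mathbf e_{\chi(i)}\big\|_\infty\le\rho\eta .$$

To raise a function at one point, we add a tent in the first feature. This disturbs the other points under the tent. We repair each of them using tents in its other $r$ features, each taking a share $1/r$ of the disturbance, and then repeat.

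Rescale so that the points are uniform on $[0,m]^d$. Let $L=T-1$ if $T<T_*$, and $L=2T$ if $T=T_*$. For a small constant $c_1\le1$, set
$$H=c_1\Phi_T,\qquad \epsilon_s=\frac{\max\{|T-s|,1\}^2}{T^2}\le 1\quad(s\in[L]).$$

A *path* of length $|\pi|=s\le L$ is a sequence $\pi=(i_1,k_1,\dots,i_s,k_s)$. Its indices $i_t\in[m]$ are distinct, and its features $k_t\in[d]$ satisfy $k_1=1$ and $k_{t+1}\ne k_t$. We call $i_1$ the *root*. Paths of length one have height $h_\pi=H$. Recursively, define
$$\Lambda_\pi(x)=\big(h_\pi-\epsilon_s|x_{k_s}-X_{i_sk_s}|\big)_+,\qquad h_{(\pi,i,k)}=\Lambda_\pi(X_i)/r .$$
Thus $h_\pi\le Hr^{1-s}$. The support of the tent is recorded by
$$J_\pi=\{k_s\}\times\{z:\epsilon_s|z-X_{i_sk_s}|<h_\pi\},$$
which has length $|J_\pi|=2h_\pi/\epsilon_s$. By (1) we have $HT^2\le m$, so $J_\pi\subseteq\Omega:=[d]\times[-m,2m]$.

**Lemma 1.** *Let $\mu_s$ be the expectation of $\sum|J_\pi|$, taken over paths of length $s$ with a given root. If $c_1$ is small enough, then $\mu_s\le4^{-s}N^{1-\epsilon_s/2}$ for all $s\in[L]$.*

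*Proof.* For $\beta\ge1$ let $M_s(\beta)=\mathbb E\sum h_\pi^\beta$, over the same paths. A point outside $\pi$ is independent of $\Lambda_\pi$, and
$$\int(h-\epsilon|z|)_+^\beta\, dz=\frac{2h^{\beta+1}}{\epsilon(\beta+1)}.$$
Summing over the next index and the $r$ next features gives
$$M_{s+1}(\beta)\le\frac{2r^{1-\beta}}{\epsilon_s(\beta+1)}M_s(\beta+1).$$
Since $M_1(\beta)=H^\beta$, it follows that
$$\mu_s=\frac{2M_s(1)}{\epsilon_s}\le\frac{(2H)^s\,r^{-(s-1)(s-2)/2}}{s!\,\epsilon_1\cdots\epsilon_s}.$$
For $s\le T/2$ we have $(\epsilon_1\cdots\epsilon_s)^{-1}\le4^s$. For $s>T/2$ this quantity is at most $T^2(T^T/T!)^4\le e^{12s}$. Hence, with $x=1-s/T$, (1) gives
$$\mu_s\le(Cc_1)^s\,\frac{T^s}{s!}\,w^sr^{Ts-s^2/2}=(Cc_1)^s\,\frac{T^s}{s!}\,w^{T(x^2-x)}N^{1-x^2}.$$
We estimate the factors in turn.

- If $s\ge T/2$ then $T^s/s!\le(2e)^s$. Otherwise $T^s/s!\le e^T\le Cr^{T^2/16}\le CN^{x^2/2}$.
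- If $s\le T$ then $w^{T(x^2-x)}\le1$. Otherwise $T=T_*$ and $s\le2T$, so this factor is at most $w^{2T}\le r^{4s}$.
- We have $x^2=\epsilon_s$ unless $s=T$. In that case $T=T_*$ and $N^{\epsilon_s/2}\le r$.

Thus $\mu_s\le(Cc_1)^sN^{1-\epsilon_s/2}$, and we choose $c_1$ accordingly. ∎

We also need to know that a single cascade does not accumulate in one place. The following is proved in Appendix A.

**Lemma 2.** *There is $Q=Q(\delta)$ such that, with probability $1-o(1)$, each point of $\Omega$ lies in $J_\pi$ for fewer than $Q$ paths $\pi$ with any one root.*

*Proof of Proposition 1.* **Step 1: cancellation.** Call a root *bad* if one of its paths has $\Lambda_\pi(X_{i_t})>0$ for some $t<|\pi|$. For a path of length $s$, the coordinate $X_{i_sk_s}$ is independent of $h_\pi$ and the earlier points, because $k_s\ne k_{s-1}$. A given root is therefore bad with probability at most $\sum_ss\mu_s/m\le n^{-\delta}$. Let $I$ be the set of roots which are not bad. Then $|I|\ge3m/4$ with probability $1-o(1)$.

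For $i\in I$ let $g_i=\sum(-1)^{|\pi|-1}\Lambda_\pi$, summed over paths with root $i$, and consider its value at $X_{i'}$. A path which contains $i'$ before its last position contributes zero. If $\pi$ avoids $i'$ and $|\pi|<L$, then its $r$ extensions through $i'$ cancel its contribution. Hence
$$g_i(X_{i'})=H\,\mathbf 1\{i=i'\}+(-1)^{L-1}\sum_{\substack{\pi\text{ with root }i\\ |\pi|=L,\ i'\notin\pi}}\Lambda_\pi(X_{i'}). \tag{4}$$

**Step 2: assigning roots to outputs.** Choose the $\chi(i)$ independently and uniformly from $[N]$. For $a\in[0,\infty)^m$ put
$$\ell(a)=\max_{j\in[N]}\sum_{i:\chi(i)=j}a_i.$$
The exponential moment bound with parameter $\frac12\log N$ gives
$$\mathbb E_\chi\,\ell(a)\le\frac2{\log N}\log\Big(N\prod_i\Big(1+\frac{N^{a_i/2}-1}N\Big)\Big)\le2+\frac{2}{N\log N}\sum_i\big(N^{a_i/2}-1\big). \tag{5}$$

We use this twice. For $\omega\in\Omega$, let $a_i(\omega)$ be the largest $\epsilon_{|\pi|}$ among paths with root $i$ and $\omega\in J_\pi$, or zero if there are none. For $i'\in[m]$, let $a'_i(i')=\epsilon_L$ if the sum in (4) has a positive term, and zero otherwise. By Lemma 1, for each $i$,
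$$\mathbb E\int_\Omega\big(N^{a_i(\omega)/2}-1\big)d\omega\le\sum_s\mu_sN^{\epsilon_s/2}\le N,\qquad \mathbb E\sum_{i'}\big(N^{a_i'(i')/2}-1\big)\le\mu_LN^{\epsilon_L/2}\le N.$$
By (5) and Markov's inequality, with probability at least $3/4$,
$$\int_\Omega\ell(a(\omega))\,d\omega+\sum_{i'}\ell(a'(i'))\le Cm. \tag{6}$$
With probability at least $2/3$ we have (6), the bound on $|I|$ and the conclusion of Lemma 2 together. We work on this event.

**Step 3: forming the ensemble.** Let $G=\sum_{i\in I}\xi_ig_i\mathbf e_{\chi(i)}$. Grouping the tents by feature gives $G(x)=\sum_kG_k(x_k)$, with each $G_k$ compactly supported. Almost everywhere $\|G_k'(z)\|_\infty\le Q\,\ell(a(k,z))$, so
$$\sum_k\int\|G_k'(z)\|_\infty\,dz\le Cm.$$
The sum in (4) has at most $dQ$ positive terms, each at most $Hr^{1-L}$. By (6),
$$\sum_{i'}\big\|G(X_{i'})-H\xi_{i'}\mathbf e_{\chi(i')}\big\|_\infty\le\frac{CmHr^{-L}}{\epsilon_L}. \tag{7}$$
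If $T<T_*$, the right side is at most $CmHT^2r^{-T}$. If $T=T_*$, it is at most $CmTwr^{-T}\le Cm$.

Replace each $G_k$ by a step function which starts at zero and has the same values at the $X_{ik}$. This can be done without increasing its variation. If $T=T_*$, also subtract the errors in (7) from the values of $G_1$ at the points $X_{i1}$, which are almost surely distinct. This makes the fit exact and adds at most $Cm$ to the variation.

The result is a finite sum of terms $\Delta\,\mathbf 1\{x_k>z\}$ with $\sum\|\Delta\|_\infty\le C_2m$, for a constant $C_2$. Each $\Delta$ has at most $N\le\tau$ non-zero entries, so $\Delta/\|\Delta\|_\infty$ is an admissible leaf. Dividing by $C_2m$ gives the required $f\in\mathcal F$, with $\eta=H/(C_2m)$. ∎

*Proof of Theorem 1.* Fix distinct points for which Proposition 1 holds. Let $\xi$ consist of independent uniform signs on $I$ and zeros elsewhere. Let $P_\xi$ be uniform on the $m$ pairs $(X_i,\eta\xi_i\mathbf e_{\chi(i)})$. For every $\xi$, some member of $\mathcal F$ has risk at most $\rho\eta$.

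A sample of size $n$ misses at least $m/4$ points of $I$, and their signs remain uniform given the sample. At each such point, any prediction has expected loss at least $\eta$, by the triangle inequality. So for some $\xi$ we have $\mathbb E\mathcal E(\hat f)\ge\eta/4$. Each of the two terms in the theorem is at most $\eta/8$ when $c$ is small enough. ∎

## 3 Optimality

We now show that the trade-off is the correct one when the features are independent.

**Theorem 2.** *Let $X$ be uniform on $[0,1]^d$ and let $2\le T\le T_*$. With probability at least $1-1/n$, for all $f,f'\in\mathcal F$,*
$$\mathbb E_X\|f(X)-f'(X)\|_\infty\le\frac{Cr^T}{n}\sum_{i\in[n]}\|f(X_i)-f'(X_i)\|_\infty+C\,\frac{\Phi_T+\log n}{n}.$$
*Moreover, for any conditional law of $Y$, an empirical risk minimiser $\hat f$ satisfies*
$$\mathbb E\,\mathcal E(\hat f)\le Cr^T\inf_{f\in\mathcal F}\mathcal E(f)+C\,\frac{\Phi_T+\log n}{n}.$$

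Increasing transformations of the features extend this to any independent features with continuous laws. The proof, in Appendix B, shows that a large value of an additive function which is small on the sample forces a cascade of the size constructed above.

On realizable problems, the first part bounds $\mathcal E(f)$ by $Cr^T\hat{\mathcal E}(f)$ plus the remainder. This is sharp for the uniform distribution itself, apart from a factor of order $T^2$ in the leading constant.

**Theorem 3.** *Let $X$ be uniform on $[0,1]^d$ and $Y=0$. Suppose that $N\le n^{1-\delta}$ and $2\le T\le T_*$. With probability at least $1/2$, some $f\in\mathcal F$ has*
$$\mathcal E(f)\ge c\,\frac{r^T}{T^2}\,\hat{\mathcal E}(f)+c\,\frac{\Phi_T+\log n}{n}.$$
*When $T=T_*$ we may also take $\hat{\mathcal E}(f)=0$.*

### 3.1 The realizable rate and the self-bounding exponent

At zero empirical risk the gap between Theorems 2 and 3 closes. For $X$ uniform on $[0,1]^d$, labels $Y=f^*(X)$ and the loss with exponent $\theta$, let
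$$\mathcal R_\theta:=\sup_{f^*\in\mathcal F}\ \mathbb E\,\sup\{\mathcal E(f):f\in\mathcal F,\ \hat{\mathcal E}(f)=0\}.$$
This is the quantity which a uniform bound such as (3) controls in the realizable case.

**Theorem 4.**

*(a) If $N\le n^{1-\delta}$, then*
$$\mathcal R_0\asymp\frac{\log n+\sqrt{\log N}\,\exp\sqrt{2\log(d-1)\log N}}{n}.$$

*(b) If $\tau,q\ge n$, then $\mathcal R_0=n^{-1}\exp\big((1+o(1))\sqrt{2\log(d-1)\log n}\big)$.*

*(c) If $\theta\in(0,1/2]$, then $\mathcal R_\theta\asymp(\log n)/n$, uniformly in $\tau$ and $q$.*

The term $\log n$ comes from the largest gap between sample points, as is familiar in recovery from random information (Hinrichs et al., 2019). The other term in (a) is the price of the outputs. Theorems 3 and 4 are proved in Appendix C.

These results also limit the form of inequality (3). That form implies $\mathcal E\le2\hat{\mathcal E}+C\Gamma$. If $N$ is a fixed power of $n$ less than one, Theorem 3 then forces $\Gamma\ge n^{-1+c}$, whereas $\mathcal R_0=n^{-1+o(1)}$. So every valid choice of complexity term in (3) overestimates the realizable risk by a power of $n$.

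## 4 Conclusions

For boosted stumps under the sup-norm loss, the dependence on the leaf budget can be reduced to an arbitrarily small power when the features are independent. This requires a leading constant exponential in the reciprocal of that power. The reduction stops at (2), so a polylogarithmic dependence is impossible.

The lower bounds apply to every distribution-free guarantee and to trees of every size. The matching upper bounds are proved only for stumps with independent features. We have not determined whether other input distributions are harder, nor whether the factor $T^2$ can be removed.

## Appendix A. The proof of Lemma 2

Put $b_t=1+Hr^{1-t}/\epsilon_t$ and $\Sigma=\prod_{t\le L}2b_t$. For $t\le T$ we have $b_t\le2T^3wr^{T+1-t}$. For $t>T$ we have $T=T_*$ and $b_t\le2T^3r^2$. Since $T=O(\sqrt{\log n})$, (1) gives
$$\Sigma\le Nn^{o(1)}\le n^{1-\delta/2}.$$

Suppose that $(k,z)\in J_\pi$ for $Q$ distinct paths with a common root. Call a pair $(i,l)$ a *slot*, and give it the value $X_{il}$. Add an index $0$ with a single slot $(0,k)$ of value $\lfloor z\rfloor$. The $t$-th *link* of a path of length $s$ joins the slots $(i_t,k_t)$ and $(i_{t+1},k_t)$, where $i_{s+1}=0$. All heights along these paths are positive. Hence the two values at the ends of a $t$-th link differ by at most $b_t$.

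Inspect the links path by path. Retain a link if its ends are not already connected by retained links. This produces a forest on the slots used. Let $v$ be the number of non-zero indices used, and write the number of retained links as $v+\nu$. We need two facts.

*At most $\nu+1$ paths have a retained link.* The first path has as many retained links as non-zero indices. Suppose that a later path introduces $v'\ge1$ new indices. Its root and the index $0$ are old, so at least $v'+1$ of its links touch a new index. Each of these contains a previously unused slot, and is retained. A later path with a retained link and no new indices also has more retained links than new indices. So each later path with a retained link adds at least one to $\nu$.

*We have $Q\le(2\nu+1)^\nu$.* Form a bipartite graph whose vertices are the $v+1$ indices and the components of the forest. Each used slot gives an edge from its index to its component. This graph is connected. The number of slots minus the number of components is $v+\nu$, so a spanning tree omits exactly $\nu$ edges. Distinct paths give distinct walks from the root to $0$ with no repeated edge. Such a walk is determined by its ordered list of omitted edges and their directions, since it follows the unique tree path in between. There are at most $(2\nu+1)^\nu$ such lists.

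Choose $Q=Q(\delta)$ so large that the second fact forces $\nu\ge6/\delta$.

Now fix the integer $\lfloor z\rfloor$ and a family of $Q$ paths. Integrate out the slot values leaf by leaf, rooting the component of $(0,k)$ at that slot. By the first fact, the constraints on the retained links hold with probability at most $\Sigma^{\nu+1}m^{-v-\nu}$.

A family is specified by its pattern of lengths, features and coincidences between indices, and then by the indices themselves. There are at most $L^Q(dQL)^{QL}=n^{o(1)}$ patterns. Each determines $v$ and $\nu$, and allows at most $m^v$ choices of indices. There are $3m+1$ choices of $\lfloor z\rfloor$. The total probability is therefore at most
$$n^{1+o(1)}\,\Sigma\,(\Sigma/m)^{6/\delta}\le n^{-1+o(1)}.\qquad∎$$

## Appendix B. The proof of Theorem 2

Functions on $[n]$ carry the $L_p$ norms and inner product of the uniform probability measure. The notation $\|\cdot\|_\infty$ is reserved for the norm on $\mathbb R^q$.

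### B.1 Properties of the sample

Feature $k$ orders the sample indices. A *$k$-interval* is a set of consecutive indices in this order, and $\iota_k(S)$ is the number of maximal $k$-intervals in $S\subseteq[n]$.

Given an integer $K\le n^{2/3}$, cut this order at fixed ranks into *blocks* with sizes in $[K,2K)$. Let $E_k^K$ be the operator which averages over each block, and let $\bar E$ average over $[n]$. The next proof begins with a discrepancy estimate in the manner of Friedman et al. (1989), and continues by Marcinkiewicz-type interpolation.

**Lemma 3.** *Fix $k\ne l$ and $K\le K'\le n^{2/3}$. With probability at least $1-n^{-2}$,*
$$\|E_k^{K'}E_l^{K}-\bar E\|_{3\to3}^3\le C_0/K, \tag{8}$$
*where $C_0\ge1$ is a constant, and for all $S,S'\subseteq[n]$,*
$$|S\cap S'|\le2|S||S'|/n+C\big(\iota_k(S)+\iota_l(S')\big)\log n. \tag{9}$$

*Proof.* If $S$ and $S'$ are specified by their ranks in features $k$ and $l$ respectively, then $|S\cap S'|$ is hypergeometric with mean $\mu=|S||S'|/n$. The Chernoff bounds (Janson et al., 2000, Theorems 2.1 and 2.10) imply
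$$\mathbb P\big(\big||S\cap S'|-\mu\big|\ge t\big)\le2\exp\big(-\tfrac t2\log(1+t/\mu)\big).$$
There are at most $n^{2\iota}$ sets with $\iota$ maximal intervals, so a union bound gives (9).

Next we show that, whenever $S$ and $S'$ are unions of blocks of the two partitions,
$$\big||S\cap S'|-\mu\big|\le t:=C\sqrt{|S||S'|/K}. \tag{10}$$
Let $a\le b$ be the sizes of the two sets, which we may assume non-empty. If $b>Ka$, then $t\ge a$ and (10) is trivial. Otherwise $y=\sqrt{Ka/b}\ge1$, and
$$t\log(1+t/\mu)=\frac{Cb}K\,y\log\Big(1+\frac{Cn}{yb}\Big)\ge\frac{Cb}K\log\frac{en}b .$$
There are at most $(en/b)^{2b/K}$ pairs whose larger size is $b$. Also $(b/K)\log(en/b)\ge\log(en/K)\ge\frac13\log n$. For large $C$, a union bound proves (10).

Let $R=E_k^{K'}E_l^K-\bar E$. To bound $\langle\phi,R\psi\rangle$, it suffices to treat non-negative $\phi,\psi$ which are constant on the respective blocks. Let $\alpha(s)$ and $\beta(t)$ be the measures of $\{\phi>s\}$ and $\{\psi>t\}$. By (10),
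$$|\langle\phi,R\psi\rangle|\le\int_0^\infty\!\!\int_0^\infty\min\Big\{\alpha(s),\,C\sqrt{\alpha(s)\beta(t)/K}\Big\}\,ds\,dt.$$
Use the first term where $t\le\sqrt s$. Elsewhere use $\sqrt{\alpha\beta/K}\le y\alpha+\beta/(yK)$ with $y=(\sqrt s/t)^{3/2}$. Since $\int_{\sqrt s}^\infty y\,dt=2\sqrt s$ and $\int_0^{t^2}y^{-1}ds=4t^2$, we obtain
$$|\langle\phi,R\psi\rangle|\le C\big(\|\phi\|_{3/2}^{3/2}+\|\psi\|_3^3/K\big).$$
Taking $\|\phi\|_{3/2}=1$ and $\|\psi\|_3=K^{1/3}$ gives (8). ∎

**Lemma 4.** *With probability at least $1-n^{-2}$, the following holds for every $k$ and every $\phi:[0,1]\to[0,\infty)$ of total variation $V$. Each of $\int\phi$ and $\frac1n\sum_i\phi(X_{ik})$ is at most twice the other, plus $CV(\log n)/n$.*

*Proof.* Cut $[0,1]$ into equal intervals whose length is a large constant multiple of $(\log n)/n$. By the Chernoff bound, each holds between half and twice its expected number of points, in every feature. On each interval, $\phi$ exceeds its infimum by at most its variation there. Sum over the intervals. ∎

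We use Lemma 3 for $O(\log n)$ deterministic choices of parameters. These instances and Lemma 4 hold together with probability at least $1-1/n$. The rest of the argument is deterministic.

### B.2 A truncation inequality

Fix block sizes $K_0\ge\dots\ge K_T$ with $T\ge1$. For a tuple $z=(z_1,\dots,z_d)$ of non-negative functions on $[n]$, let $\bar z=\max_l\|z_l\|_1$ and
$$\mathcal T_kz=\sum E_{k_0}^{K_0}E_{k_1}^{K_1}\cdots E_{k_T}^{K_T}z_{k_{T+1}}.$$
The sum runs over the $D=r^{T+1}$ sequences with $k_0=k$ and $k_{t+1}\ne k_t$. Put $\Theta=\prod_{t=1}^T(C_0/K_t)$. We write $\wedge$ for the minimum.

**Lemma 5.** *Suppose that $u,W\ge0$ satisfy $u\wedge h\le W+\mathcal T_k(z\wedge h)$ for every $h>0$. Then*
$$\|(u-2W-2D\bar z)_+\|_1\le12D^3\Theta\,\bar z .$$

*Proof.* The averaging operators are projections which preserve constants and means. Hence
$$E_{k_0}^{K_0}\cdots E_{k_T}^{K_T}-\bar E=\prod_{t=1}^T\big(E_{k_{t-1}}^{K_{t-1}}E_{k_t}^{K_t}-\bar E\big).$$
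By (8), it follows that $\mathcal T_k(z\wedge h)\le D\bar z+|F_h|$, where
$$\|F_h\|_3^3\le D^2\Theta\sum\|z_{k_{T+1}}\wedge h\|_3^3$$
and the sum is over the same $D$ sequences. If $2W(i)+2D\bar z<h<u(i)$, the hypothesis gives $|F_h(i)|>h/2$. Therefore
$$(u-2W-2D\bar z)_+\le\int_0^\infty 8h^{-3}|F_h|^3\,dh.$$
Average over $[n]$ and use $\int_0^\infty h^{-3}(a\wedge h)^3dh=3a/2$. ∎

### B.3 Completing the proof

Let $g=f-f'$ and $\varepsilon=\frac1n\sum_i\|g(X_i)\|_\infty$. Write $g=\bar g+\sum_kg_k(x_k)$, where each step function $g_k$ has sample mean zero. Then $\|\bar g\|_\infty\le\varepsilon$. The jumps $\Delta$ of the $g_k$ satisfy
$$\sum\|\Delta\|_\infty\le4,\qquad\sum\|\Delta\|_1\le4\tau.$$
Superscripts $j$ denote outputs. The variation $V_j=\sum|\Delta^j|$ of output $j$ thus satisfies $V_j\le4$ and $\sum_jV_j\le4\tau$. Define
$$v_k(i)=g_k(X_{ik}),\qquad u_k^j=|v_k^j|,\qquad\zeta(i)=\Big\|\sum_kv_k(i)\Big\|_\infty,$$
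so that $\|\zeta\|_1\le2\varepsilon$.

Let $o_k^K(i)$ be the sup-norm diameter of $v_k$ on the block containing $i$. Then $\|o_k^K\|_1\le8K/n$. For every $i'$ in that block,
$$u_k^j(i)\le o_k^K(i)+\zeta(i')+\sum_{l\ne k}u_l^j(i').$$
Truncation is subadditive, so averaging over $i'$ gives
$$u_k^j\wedge h\le o_k^K+E_k^K\zeta+\sum_{l\ne k}E_k^K(u_l^j\wedge h).$$
Iterating with $K_0,\dots,K_T$ yields
$$u_k^j\wedge h\le W_k+\mathcal T_k(u^j\wedge h),\qquad\|W_k\|_1\le\sum_{t=0}^Tr^t\Big(\frac{8K_t}n+2\varepsilon\Big), \tag{11}$$
where $W_k\ge0$ depends on neither $j$ nor $h$.

**Step 1: each output is small on average.** We claim that
$$\|u_k^j\|_1\le\sigma:=C(\varepsilon+1/n)\qquad\text{for all }j,k. \tag{12}$$
Fix $j$ and let $\bar u=\max_k\|u_k^j\|_1$. Apply (11) and Lemma 5 with $T=1$ and $K_0=K_1=K$. This gives, for every $l$,
$$\|(u_l^j-2r^2\bar u)_+\|_1\le C(K/n+\varepsilon+\bar u/K).$$
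Write $E_k=E_k^K$ and $R_{kl}=E_kE_l-\bar E$. Split $v_l^j$ into its clipping at $\pm2r^2\bar u$ and the rest. Use (8) on the first part and $\|R_{kl}\|_{1\to1}\le2$ on the second. Then
$$\|R_{kl}v_l^j\|_1\le C(K^{-1/3}\bar u+K/n+\varepsilon).$$
Since $\bar Ev_l=0$, we have the identity
$$v_k+\sum_{l\ne k}R_{kl}v_l=E_k\sum_lv_l+(v_k-E_kv_k)-\sum_{l\ne k}E_k(v_l-E_lv_l). \tag{13}$$
Each output of the right side has $L_1$ norm at most $2\varepsilon+8dK/n$. So $\bar u\le C(K^{-1/3}\bar u+K/n+\varepsilon)$, with $C$ independent of $K$. Taking $K$ to be a large constant proves (12).

**Step 2: separating a part common to all outputs.** We claim that there are non-negative functions $W'_k$, independent of $j$, and $z_k^j$ such that
$$u_k^j\le W_k'+z_k^j,\qquad\|W_k'\|_1\le C\sigma,\qquad\|z_k^j\|_1\le\min\Big\{\sigma,\frac{CV_j\log n}n\Big\}. \tag{14}$$
For $h\ge h_0:=8d^2\sigma$, consider
$$S_h=\{u_k^j>h\},\qquad B_{l,h}=\{u_l^j>h/d\},\qquad Z_h=\{\zeta>h/d\}.$$
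Then $S_h\subseteq Z_h\cup\bigcup_{l\ne k}B_{l,h}$. By (12), $S_h$ and each $B_{l,h}$ have at most $n/(8d)$ elements.

Let $\tilde Z_h$ be the union of all $k$-intervals in which $Z_h$ has density at least $1/2$. A minimal subcover covers each point at most twice, so $|\tilde Z_h|\le4|Z_h|$. Let $S_h'$ be the union of those maximal $k$-intervals of $S_h$ in which $Z_h$ has density below $1/2$. Then $S_h\subseteq\tilde Z_h\cup S_h'$, and (9) gives
$$\frac{|S_h'|}2\le\sum_{l\ne k}|S_h'\cap B_{l,h}|\le\frac{|S_h'|}4+C\Big(\iota_k(S_h)+\sum_{l\ne k}\iota_l(B_{l,h})\Big)\log n.$$
A proper subset with $\iota$ maximal intervals separates at least $\iota$ adjacent pairs. Integrating the number of separated pairs over all levels of a function gives its variation. Hence $\int_{h_0}^\infty|S_h'|\,dh\le CV_j\log n$. Now set
$$W_k'=h_0+\int_{h_0}^\infty\mathbf 1_{\tilde Z_h}\,dh,\qquad z_k^j=\int_{h_0}^\infty\mathbf 1_{S_h'}\,dh.$$
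We have $\|W_k'\|_1\le h_0+4d\|\zeta\|_1$ and $z_k^j\le u_k^j$, which completes the proof of (14).

**Step 3: the maximum over outputs.** Take $T$ as in the theorem, and
$$K_t=\lceil C_0r^7\,w\,r^{T-t}\rceil\qquad(0\le t\le T).$$
By (1), $K_0\le C\sqrt n\le n^{2/3}$ and
$$\Theta\le r^{-7T}w^{-T}r^{-T(T-1)/2}\le r^{-6T}/N.$$
Thus $D^3\Theta\le1/N$. Also (11) gives $\|W_k\|_1\le C(\Phi_T/n+r^T\varepsilon)$.

By (11) and (14), Lemma 5 applies to $u_k^j$ with $W=W_k+\mathcal T_kW'$ and $z=z^j$. Therefore
$$u_k^j\le2W_k+2\mathcal T_kW'+2D\sigma+y^j,\qquad y^j\ge0,\quad\|y^j\|_1\le\frac{CV_j\log n}{Nn}.$$
Only $y^j$ depends on $j$. The maxima $\max_ju_k^j(i)$, for $i\in[n]$, are attained within a set of at most $n$ outputs. Over this set, $\sum V_j\le4\min\{\tau,q,n\}\le8N$. Since $\|\mathcal T_kW'\|_1\le CD\sigma$ and $r^T\le\Phi_T$, we conclude that
$$\frac1n\sum_i\|g_k(X_{ik})\|_\infty\le Cr^T\varepsilon+C\,\frac{\Phi_T+\log n}n .$$
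Lemma 4 gives the same bound for $\int\|g_k\|_\infty$. The first part of the theorem now follows from $\mathbb E_X\|g(X)\|_\infty\le\|\bar g\|_\infty+\sum_k\int\|g_k\|_\infty$.

For the second part, fix $f'\in\mathcal F$. The empirical distance between $\hat f$ and $f'$ is at most $2\hat{\mathcal E}(f')$, and $\mathcal E(\hat f)\le\mathcal E(f')+\mathbb E_X\|\hat f(X)-f'(X)\|_\infty$. Apply the first part and take expectations. The exceptional event contributes at most $2/n$. Finally take the infimum over $f'$. ∎

## Appendix C. The proofs of Theorems 3 and 4

*Proof of Theorem 3.* With probability $1-o(1)$, the first coordinates of the sample leave an empty subinterval of $[0,1]$ of length $(\log n)/(2n)$. Its indicator times $\frac12\mathbf e_1$ belongs to $\mathcal F$. This function has zero empirical risk, and its risk is at least $c(\log n)/n$ for every $\theta$. We may therefore assume that $\Phi_T\ge C'\log n$ for a large constant $C'$.

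We may also assume that $\rho\le1/8$ in Proposition 1. Otherwise $T$ is bounded and less than $T_*$, and the constant function $\mathbf e_1$ satisfies the claim for small $c$.

Add an independent sample $X_{n+1},\dots,X_{2n}$. Apply Proposition 1 with $\xi$ the indicator of $I\cap\{n+1,\dots,2n\}$, a set with at least $n/2$ elements. The resulting $f$ satisfies
$$\hat{\mathcal E}(f)\le2\rho\eta,\qquad\frac1n\sum_{i>n}\|f(X_i)\|_\infty\ge\frac\eta2-2\rho\eta\ge\frac\eta4 .$$
Write $f=\mathbb E_Xf+\sum_kf_k(x_k)$, where $f_k=\mathbb E_X[f\mid x_k]-\mathbb E_Xf$. Jensen's inequality gives $\|\mathbb E_Xf\|_\infty\le\mathcal E(f)$ and $\int\|f_k\|_\infty\le2\mathcal E(f)$. Lemma 4, applied to the second sample, then gives
$$\eta/4\le(1+4d)\,\mathcal E(f)+C(\log n)/n.$$
For large $C'$ this implies $\mathcal E(f)\ge c\eta$. Together with $\hat{\mathcal E}(f)\le2\rho\eta$, this is the required inequality. The events used have joint probability at least $2/3-o(1)$. ∎

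*Proof of Theorem 4.* Part (a) follows from (2) and Theorems 2 and 3 with $T=T_*$. In (b), the upper bound is Theorem 2 with $N=n$. For the lower bound, apply (a) to the subclass with leaf budget $\lfloor n^{1-\delta}\rfloor$, where $\delta$ is arbitrarily small.

The lower bound in (c) is the empty interval above. For the upper bound, use the notation of Appendix B with $g=f-f^*$ vanishing on the sample. Then $\bar g=0$ and $\sum_lv_l=0$.

Since $1<\gamma\le2$, Riesz–Thorin interpolation between $\|R_{kl}\|_{1\to1}\le2$ and (8) gives a constant $K$ for which $\|R_{kl}\|_{\gamma\to\gamma}\le1/(2d)$. Equip $d$-tuples of scalar functions with the norm $\max_k\|\cdot\|_\gamma$. Identity (13) takes the form $(\mathrm{Id}+\mathbf R)v=\mathbf Bv$. Here $\|\mathbf R\|\le1/2$, and $\mathbf B$ is the linear operator given by the last two terms of (13).

Write $v=\sum\Delta\,\psi_\Delta$, summed over the jumps of $g$. Each tuple $\psi_\Delta$ has one non-zero entry, which is a centred unit step. This step is constant on all blocks but at most one, so $\|\mathbf B\psi_\Delta\|\le(2K/n)^{1/\gamma}$. The operators act on each output in the same way, so
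$$v=\sum\Delta\,(\mathrm{Id}+\mathbf R)^{-1}\mathbf B\psi_\Delta .$$
As $\sum\|\Delta\|_\infty\le4$, Minkowski's inequality gives
$$\Big(\frac1n\sum_i\|v_k(i)\|_\infty^\gamma\Big)^{1/\gamma}\le8\,(2K/n)^{1/\gamma}.$$
The function $\|g_k\|_\infty^\gamma$ has variation at most $32$, so Lemma 4 gives $\int\|g_k\|_\infty^\gamma\le C(\log n)/n$. Summing over $k$ bounds $\mathcal E(f)$ by $C(\log n)/n$. The exceptional event contributes at most $4/n$ to the expectation. ∎
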